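# The Optimal Rate of Online Learning with Sample Path Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker plays repeatedly against Nature, seeking a high average reward while keeping an average penalty vector in a convex set. Mannor, Tsitsiklis and Yu (2009) showed that she can attain the convex hull of the reward-in-hindsight, and that no higher continuous target is attainable under a single constraint. They asked whether the rate after $n$ stages is $n^{-1/2}$ or $n^{-1/3}$. We determine, up to logarithmic factors, the rate that can be guaranteed over all games in which she has $K$ actions. With one constraint it is $\min\{K^{1/4}n^{-1/2},\,n^{-1/3}\}$. With two or more it is $\min\{K^{1/6}n^{-1/3},\,n^{-1/4}\}$, provided that $K$ is at least polylogarithmic in $n$. Our strategy needs no knowledge of Nature's possible actions and no Slater condition, has a polynomial time implementation, and extends to online convex optimization. The lower bounds hold even when the game is known and has a strictly feasible action.

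## 1. Introduction

In a repeated matrix game against an arbitrary opponent, a decision maker can asymptotically earn as much as her best fixed action in hindsight (Hannan, 1957). The quantitative form of this result underlies much of online learning. With $K$ actions, the average regret after $n$ stages is of order $\sqrt{\ln K/n}$. The bound does not depend on how many actions the opponent has, and the decision maker need not know what they are (Cesa-Bianchi and Lugosi, 2006).

Mannor, Tsitsiklis and Yu (2009) added the requirement that a $d$-dimensional average penalty converge to a given convex set. They proved that the constrained reward-in-hindsight cannot be attained in general, and that its closed convex hull can. Under one inequality constraint, the convex hull is the highest attainable continuous function of the opponent's empirical play. The first problem they left open was the rate of convergence.

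The constrained theory has lacked a counterpart of the $\sqrt{\ln K/n}$ bound. Approachability gives a distance of order $n^{-1/2}$ to a target set. However, it requires the whole game, and the conversion of that distance into regret depends on the game. Work in which the rewards and penalties are arbitrary has instead used lower benchmarks, such as the best action that is feasible at every stage.

This paper supplies the counterpart. Up to logarithmic factors, the optimal rate for regret against the convex hull, together with constraint violation, is

$$
\rho_d(K,n)=\begin{cases}\min\{K^{1/4}n^{-1/2},\ n^{-1/3}\}, & d=1,\\[2pt] \min\{K^{1/6}n^{-1/3},\ n^{-1/4}\}, & d\ge 2.\end{cases} \tag{1.1}
$$

Under one constraint, therefore, the highest possible benchmark can be attained at the square-root rate without knowing the game. A second constraint makes that rate impossible, even with constants that depend arbitrarily on $K$. Further constraints cost nothing more. In both cases the dependence on $K$ is polynomial rather than logarithmic.

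The difference between one and two constraints comes from the range of a random walk. Nature can move the shadow price of the constraints along a random walk, and the convex hull charges the decision maker for a new learning problem at every price visited. A walk of $N^2$ steps visits about $N$ sites on the line and nearly $N^2$ sites in the plane.

Section 2 gives the model and the main theorem. Section 3 proves the lower bounds. Section 4 develops a regret minimizer for a Lagrangian whose price moves, and Section 5 uses it to prove the upper bounds. Section 6 treats convex rewards and penalties, Section 7 discusses computation, and Section 8 lists the remaining questions.

## 2. Problem definition

The decision maker is P1 and Nature is P2. A constrained game consists of:

1. finite action sets $A$ for P1 and $B$ for P2, with $K=|A|\ge2$;
2. rewards $R(a,b)\in[0,1]$;
3. penalties $C(a,b)\in\mathbb R^d$, with $\|C(a,b)\|_2\le1$;
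4. a closed convex set $T\subset\mathbb R^d$.

We extend $R$ and $C$ bilinearly to mixed actions. At stage $t$, P1 chooses $p_t\in\Delta(A)$ and P2 chooses $b_t\in B$. Then P1 observes the *column* $(R(a,b_t),C(a,b_t))_{a\in A}$. Let

$$
\hat r_n=\frac1n\sum_{t=1}^nR(p_t,b_t),\qquad \hat c_n=\frac1n\sum_{t=1}^nC(p_t,b_t),
$$

and let $\hat q_n\in\Delta(B)$ be the empirical distribution of $b_1,\dots,b_n$. If P1 samples an action from $p_t$, her realized averages differ from these by martingale averages. Those are $O(n^{-1/2})$ in root mean square and vanish almost surely, so we work with $\hat r_n$ and $\hat c_n$.

Distances to $T$ are Euclidean. The letter $\kappa$ denotes a positive absolute constant that may change from line to line. Our only feasibility assumption is that of Mannor et al. (2009), without which P2 can force a violation.

**Assumption 1** *For each $q\in\Delta(B)$, some $p\in\Delta(A)$ satisfies $C(p,q)\in T$.*

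### 2.1 Reward-in-hindsight and its convex hull

The reward-in-hindsight is

$$
r^*(q)=\max\{R(p,q):\ p\in\Delta(A),\ C(p,q)\in T\}.
$$

Call $\ell:B\to\mathbb R$ a *minorant* if $\sum_bq(b)\ell(b)\le r^*(q)$ for all $q\in\Delta(B)$. The closed convex hull $r^c$ of $r^*$ is the supremum of the affine functions below $r^*$, so

$$
n\,r^c(\hat q_n)=\sup_{\ell\text{ minorant}}\ \sum_{t=1}^n\ell(b_t). \tag{2.2}
$$

In particular, $r^c$ is convex and $0\le r^c\le1$. Informally, (2.2) splits the stages into groups in the least favorable way and credits each group with its own constrained optimum.

### 2.2 The objective

We want both the regret $r^c(\hat q_n)-\hat r_n$ and the violation $\operatorname{dist}(\hat c_n,T)$ to be small.

**Definition 1** *A strategy of P1 is* universal *if it depends only on $A$, $T$ and the columns observed so far.*

**Theorem 2** *Let $\rho_d$ be given by (1.1).*

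*(i) For every $K$, $d$ and $T$ there is a universal strategy such that, in every game satisfying Assumption 1, for every sequence $b_1,b_2,\dots$ and every $n$,*

$$
\max\{r^c(\hat q_n)-\hat r_n,\ \operatorname{dist}(\hat c_n,T)\}\le\kappa\,\rho_d(K,n)\ln^3(Kn).
$$

*(ii) Let $n\ge2$, $K\ge\kappa\ln^8n$ and $T=\{c\in\mathbb R^d:c\le0\}$. There are a game with $|A|=K$ and $|B|\le75n$, and a randomized strategy of P2, such that every strategy of P1 has*

$$
\max\{\mathbb E[r^c(\hat q_n)-\hat r_n],\ \mathbb E\operatorname{dist}(\hat c_n,T)\}\ge\frac{\rho_d(K,n)}{\kappa\ln^4n}.
$$

*In this game one action of P1 always has penalty $-\mathbf 1/\sqrt d$, and P2 ignores P1's play. P1 may know the game, the horizon and P2's strategy.*

*(iii) For every $\delta>0$ there is a fixed $K$ such that, for all $d\ge2$ and all large $n$, the conclusion of (ii) holds with right-hand side $n^{-1/3-\delta}$.*

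When $d=1$ and $K<\kappa\ln^8n$, the classical unconstrained lower bound of order $n^{-1/2}$ matches (i) up to logarithms. The single-constraint rate is thus determined for all $K$ and $n$.

A universal strategy does not depend on $B$. In part (i) we may therefore take $B$ to be the set of columns that occurred in the first $n$ stages. This covers an opponent with infinitely many actions.

### 2.3 A dual description of the convex hull

Let $T_1$ be the intersection of $T$ with the Euclidean unit ball, which is nonempty by Assumption 1. Let $h(\lambda)=\max_{c\in T_1}\langle\lambda,c\rangle$. Both halves of Theorem 2 use the fact that a minorant corresponds to a choice of one mixed action for each price $\lambda$.

**Lemma 3** *Let Assumption 1 hold.*

*(a) If $\ell$ is a minorant, then for every $\beta>0$ and $\lambda\in\mathbb R^d$ there is $\pi\in\Delta(A)$ with*

$$
\beta\ell(b)\le\beta R(\pi,b)-\langle\lambda,C(\pi,b)\rangle+h(\lambda)\quad\text{for all }b.
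$$

*(b) Let $T=\{c\le0\}$. Suppose that for every $\lambda\ge0$ there is $\pi\in\Delta(A)$ with $\ell(b)\le R(\pi,b)-\langle\lambda,C(\pi,b)\rangle$ for all $b$. Then $\ell$ is a minorant.*

**Proof** (a) Given $q$, a maximizer $p$ in the definition of $r^*(q)$ has $C(p,q)\in T_1$. It therefore satisfies the $q$-average of the required inequalities. The minimax theorem gives one $\pi$ that satisfies all of them.

(b) By linear programming duality,

$$
r^*(q)=\inf_{\lambda\ge0}\max_p\,[R(p,q)-\langle\lambda,C(p,q)\rangle]\ge\sum_bq(b)\ell(b).\qquad\blacksquare
$$

**Remark 4** *The convex hull dominates two commonly used benchmarks. If $C(\pi,b)\in T$ for every $b$, then $R(\pi,\cdot)$ is a minorant. Hence $r^c$ is at least the reward of the best mixed action that is feasible at every stage. Next, suppose that $T=\{c\le0\}$ and some action always has penalty at most $-\gamma\mathbf1$. Mixing it with weight $\gamma/(1+\gamma)$ on any other action is always feasible, so $r^c(q)\ge\frac{\gamma}{1+\gamma}\max_aR(a,q)$.*

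*The gap can be almost 1. Take $A=B=\{0,1\}$, $R(a,b)=a$, $C(0,b)=-\gamma$ and $C(1,b)=b$. If $b=1$ has frequency $q>0$, both benchmarks equal $\gamma/(1+\gamma)$, whereas $r^c(q)=r^*(q)=\gamma/(\gamma+q)$.*

### 2.4 Related works

Mannor et al. (2009) attain $r^c$ through Blackwell's (1956) theorem and through calibration. Bernstein and Shimkin (2015) give an efficient strategy that brings $(\hat r_n,\hat c_n,\hat q_n)$ within Euclidean distance $O(n^{-1/2})$ of the target set. This settles the rate for that distance. Their strategy solves a matrix game over $A\times B$ at each stage, and the resulting regret depends on the modulus of continuity of $r^c$. Theorem 2(ii) shows that no square-root bound holds uniformly over games, even with polylogarithmic factors in $|A|$ and $|B|$.

Mannor, Perchet and Stoltz (2014) treat unknown games by restarting a regret minimizer on blocks of stages. They obtain the rate $n^{-1/4}$ for targets that are functions of the average column. The $n^{-1/4}$ branch of our upper bound uses the same idea. Opportunistic approachability (Bernstein, Mannor and Shimkin, 2014) also adapts to the actions that P2 uses. For that problem, Marinov et al. (2026) obtain the rate $n^{-1/4}$ efficiently and $n^{-1/3}$ inefficiently, again for a distance in payoff space. AmaniHamedani and Walton (2026) obtain nearly square-root rates for a constant benchmark that generalizes the value of the constrained game.

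In online convex optimization, square-root rates are known against comparators that are feasible at every stage (Neely and Yu, 2017; Sinha and Vaze, 2024; Yu, Lee and Lee, 2026). The last two works also control a stronger notion of violation, which allows no cancellation between stages. Castiglioni et al. (2022) and Bernasconi et al. (2024) attain a $\gamma/(1+\gamma)$ fraction of the optimum. By Remark 4, these benchmarks lie below $r^c$. Liakopoulos et al. (2019) and Braverman et al. (2025) study benchmarks that depend on the order of the stages, which we do not address.

Our upper bound adapts chaining with brackets (Ossiander, 1987) and its online relatives (Gaillard and Gerchinovitz, 2015; Cesa-Bianchi et al., 2017). Other borrowed tools are credited where they appear.

## 3. The Square-Root Rate Is Not Attainable in General

We construct a game in which P1's expected reward is a constant plus her penalty valued at a randomly moving price. She then gains nothing unless she violates the constraints. Lemma 3(b), however, allows a minorant to fit the noise separately at each price.

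To do this with few actions, we need to compare prices by low-dimensional inner products. A *comparison scheme* of size $M$, dimension $g$ and margin $\mu$ is a family of vectors $x_j,y_i\in\mathbb R^g$, indexed by an ordered set of size $M$. We require that $\|x_j\|_1\le1$, that $\|y_i\|_\infty\le1$, and that $F(j,i)=\langle x_j,y_i\rangle$ satisfy

$$
F(i,i)=0,\qquad F(j,i)\ge\mu\ \text{ if }i>j,\qquad F(j,i)\le-\mu\ \text{ if }i<j.
$$

Part (a) below uses the familiar device of comparing integers by hashing their prefixes. Part (b) was suggested by the vertical curves in the Heisenberg group studied by Antonelli and Young (2024).

**Lemma 5** *For all integers $k,k'\ge1$ there are comparison schemes with*

*(a) size $2^k$, dimension $24k^4$ and margin $1/(4k)$;*

*(b) size $2^{kk'}$, dimension $24k^4+2$ and margin $(64k)^{-2k'}$.*

**Proof** (a) Let $D=12k^3$. To each binary string of length less than $k$, assign a vector $w(\cdot)\in\{-1,1\}^D$, so that distinct strings have inner product at most $D/(2k)$ in absolute value. By Hoeffding's inequality, a random assignment fails with probability less than $4^ke^{-3k/2}<1$.

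Write indices in binary, most significant digit first, and set

$$
F(j,i)=\frac1{2kD}\sum_{l=1}^k\langle w(j_{<l}),w(i_{<l})\rangle\,(i_l-j_l).
$$

This equals $\langle x_j,y_i\rangle$, where $x_j$ concatenates the blocks $(w(j_{<l}),-j_lw(j_{<l}))/(2kD)$ and $y_i$ concatenates the blocks $(i_lw(i_{<l}),w(i_{<l}))$. The first digit at which $i$ and $j$ differ contributes $\operatorname{sign}(i-j)/(2k)$. Earlier digits contribute zero, and later digits contribute at most $1/(4k)$ in total absolute value.

(b) Take $F$ from (a), and let $\varrho=1/(64k)$, so that $F$ has margin $16\varrho$. Order the words $i=(i_0,\dots,i_{k'-1})$ over its index set lexicographically. Define

$$
G(j,i)=\sum_{l,l'}\varrho^{l+l'}F(j_l,i_{l'})-\sum_{l>l'}\varrho^{l+l'}F(j_l,j_{l'})-\sum_{l<l'}\varrho^{l+l'}F(i_l,i_{l'}).
$$

Then $G(i,i)=0$. Suppose that $i$ and $j$ first differ at position $v$. All terms with $\min(l,l')<v$ cancel or vanish. The term $l=l'=v$ has the required sign and magnitude at least $16\varrho^{2v+1}$. The remaining terms total at most $2\varrho^{2v}((1-\varrho)^{-2}-1)\le6\varrho^{2v+1}$.

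The first sum in $G$ is $\langle\sum_l\varrho^lx_{j_l},\sum_l\varrho^ly_{i_l}\rangle$. The second depends only on $j$, the third only on $i$, and each is at most 1 in absolute value. Hence $G$ is an inner product in two additional dimensions, between vectors of $\ell_1$ norm at most 4 and $\ell_\infty$ norm at most 2. The scheme $G/8$ has margin at least $\varrho^{2k'}$. ■

**Proposition 6** *Let $d\in\{1,2\}$, $n\ge2$ and $T=\{c\le0\}$. Let $m$ be a power of two, and let $N$ be an integer with $1\le N\le\sqrt n$. Suppose that there is a comparison scheme of size $4N+1$, dimension $g$ and margin $\mu$. Then there are a game with*

$$
|A|=2(dg+dg^2+m)+1,\qquad |B|=3m(4N+1)^d,
$$

*and a strategy of P2, such that every strategy of P1 has*

$$
\mathbb E[r^c(\hat q_n)-\hat r_n]+\tfrac14\mathbb E\operatorname{dist}(\hat c_n,T)\ge\frac{\mu^3}{\kappa\ln n}\min\Big\{\frac1{\sqrt m},\ \frac1N,\ \frac{\sqrt m\,N^d}{n}\Big\}. \tag{3.3}
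$$

**Proof** Set

$$
L=\lceil n/N^2\rceil,\quad \Gamma=\sum_{v=1}^{N^2}v^{-d/2},\quad \sigma=\frac{\mu^2}{96\sqrt m},\quad \theta=\min\Big\{\frac12,\ \frac{\mu\sqrt m}{32N},\ \frac m{2L\Gamma}\Big\}.
$$

*The game.* Index the comparison scheme by $\{-2N,\dots,2N\}$. A *site* is a point $i\in\{-2N,\dots,2N\}^d$, and its price is $\lambda(i)=(i+2N\mathbf1)/(32N)$. Prices are nonnegative and have norm at most $1/4$. Let $H_1,\dots,H_m\in\{-1,1\}^m$ be the orthogonal rows of a Hadamard matrix.

An action of P2 is a triple $b=(i,z,s)$, where $i$ is a site, $z\in\{1,\dots,m\}$ and $s\in\{-1,0,1\}$. The actions of P1 are one safe action and the signed coordinate vectors $a=(\xi,\omega,\zeta)$ of $(\mathbb R^g)^d\times(\mathbb R^{g^2})^d\times\mathbb R^m$. For the coordinate vectors, let

$$
C_e(a,b)=\langle\xi_e,y_{i_e}\rangle,\qquad e=1,\dots,d,
$$

$$
R(a,b)=\frac12+\langle\lambda(i),C(a,b)\rangle+\frac14\Big[(|s|-\theta)\sum_{e}\langle\omega_e,y_{i_e}\otimes y_{i_e}\rangle+s\langle\zeta,H_z\rangle\Big]. \tag{3.4}
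$$

The safe action has penalty $-\mathbf1/\sqrt d$, and its reward is (3.4) without the bracket. All rewards lie in $[0,1]$, all penalties lie in the unit ball, and Assumption 1 holds. Every $(\xi,\omega,\zeta)$ of $\ell_1$ norm at most 1 is the mean of a mixed action, whose reward and penalty are given by the same formulas.

*A family of minorants.* We claim that for any table of signs $\varepsilon(i,z)\in\{-1,1\}$, the function

$$
\ell(i,z,s)=\tfrac12+\sigma s\,\varepsilon(i,z)
$$

is a minorant. Given $\lambda\ge0$, choose a site $j$ whose price is nearest to $\lambda$ in each coordinate. Let $\pi$ be a mixed action with mean

$$
\xi_e=\frac{x_{j_e}}6,\qquad \omega_e=\frac{x_{j_e}\otimes x_{j_e}}{6\sqrt m},\qquad \zeta=\frac{4\sigma}m\sum_z\varepsilon(j,z)H_z.
$$

Such a $\pi$ exists because each of $\xi,\omega,\zeta$ has $\ell_1$ norm at most $1/3$. For $\zeta$, orthogonality gives $\|\zeta\|_1\le\sqrt m\|\zeta\|_2=4\sigma\sqrt m$. For $b=(i,z,s)$,

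$$
\begin{aligned}
R(\pi,b)-\langle\lambda,C(\pi,b)\rangle-\ell(b)={}&\frac16\sum_e(\lambda_e(i)-\lambda_e)F(j_e,i_e)\\
&+\frac{|s|-\theta}{24\sqrt m}\sum_eF(j_e,i_e)^2+\sigma s\,(\varepsilon(j,z)-\varepsilon(i,z)).
\end{aligned}
$$

If $i=j$, all three terms vanish. Suppose that $i\ne j$. Whenever $i_e\ne j_e$, the number $\lambda_e(i)-\lambda_e$ has the sign of $i_e-j_e$ and magnitude at least $1/(64N)$. The first term is therefore at least $\mu/(384N)$. There are two cases.

- If $s=0$, the third term vanishes, and the second is at least $-\theta/(12\sqrt m)\ge-\mu/(384N)$.
- If $s\ne0$, the second term is at least $\mu^2/(48\sqrt m)=2\sigma$, and the third is at least $-2\sigma$.

The sum is always nonnegative, and Lemma 3(b) proves the claim. Choosing the signs after the play, we obtain

$$
n\,r^c(\hat q_n)\ge\frac n2+\sigma\sum_{i,z}\Big|\sum_{t:\,(i_t,z_t)=(i,z)}s_t\Big|. \tag{3.5}
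$$

*The strategy of P2.* Let $W_0=0,W_1,\dots$ be a walk in $\mathbb Z^d$ whose coordinates are independent simple random walks. Put $u(t)=\lfloor(t-1)/L\rfloor$, which is less than $N^2$ for $t\le n$. Let $i_t$ be the position after $u(t)$ steps of the walk stopped when a coordinate first reaches $\pm2N$. Independently at each stage, let $z_t$ be uniform, and let $s_t$ equal $1,-1,0$ with probabilities $\theta/2,\theta/2,1-\theta$.

*The reward of P1.* The bracket in (3.4) has mean zero given $p_t$ and $i_t$. Moreover, $\lambda(i_t)$ is a martingale for the history of play. Hence

$$
\mathbb E\hat r_n=\frac12+\frac1n\sum_t\mathbb E\langle\lambda(i_t),C(p_t,b_t)\rangle=\frac12+\mathbb E\langle\lambda(i_n),\hat c_n\rangle\le\frac12+\frac14\mathbb E\operatorname{dist}(\hat c_n,T). \tag{3.6}
$$

*The value of the convex hull.* Call stage $t$ active if $s_t\ne0$. Let $Z$ be the number of distinct pairs $(i_t,z_t)$ at active stages. A nonempty sum of independent fair signs has expected absolute value at least 1. The double sum in (3.5) therefore has expectation at least $\mathbb EZ$.

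Let $X$ be the number of active stages. Let $Y$ be the number of ordered pairs $(t,t')$ of active stages, including $t=t'$, with $z_t=z_{t'}$ and $W_{u(t)}=W_{u(t')}$. Since $\Pr(W_v=0)\le(v+1)^{-d/2}$,

$$
\mathbb EY\le\theta n+\frac{\theta^2}m\,2nL\Gamma\le2\theta n.
$$

Let $\mathcal G$ be the event that the walk is not stopped within $N^2$ steps. By Kolmogorov's inequality, $\Pr(\mathcal G)\ge1-d/4\ge1/2$, and $\mathcal G$ is independent of $X$. On $\mathcal G$, the Cauchy–Schwarz inequality gives $X\le\sqrt{ZY}$. Applying it once more,

$$
\theta n/2\le\mathbb E[X1_{\mathcal G}]\le\sqrt{\mathbb EZ\;\mathbb EY}.
$$

Thus $\mathbb EZ\ge\theta n/8$. By (3.5) and (3.6), the left-hand side of (3.3) is at least $\sigma\theta/8$. The result follows from $L\le2n/N^2$ and $\Gamma\le2N^{2-d}(1+\ln n)$. ■

**Proof of Theorem 2(ii) and (iii)** It suffices to treat $d\le2$. For larger $d$, take the construction for $d=2$ and append zero coordinates to the prices and to the penalties of the coordinate vectors. Give the safe action the penalty $-\mathbf1/\sqrt d$. The proof above is unchanged.

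Let $m\le n^{2/(d+2)}$ be a power of two, and put $\epsilon=(\sqrt m/n)^{1/(d+1)}$ and $N=\lfloor1/\epsilon\rfloor$. Then $1\le N\le\sqrt n$ and $\sqrt m\le1/\epsilon$. The minimum in (3.3) is at least $\epsilon/4$, and $|B|\le75m\epsilon^{-d}\le75n$.

For (ii), take the largest power of two $m\le\min\{K/4,n^{2/(d+2)}\}$, so that $\epsilon\ge\rho_d(K,n)/2$. Lemma 5(a) gives a scheme with $g=O(\ln^4n)$ and $1/\mu=O(\ln n)$. The game has at most $9g^2+K/2\le K$ actions, and we duplicate actions to reach exactly $K$. Now (3.3) gives the stated bound.

For (iii), take $d=2$ and $m=1$, so that $\epsilon=n^{-1/3}$. Use Lemma 5(b) with $k$ fixed and $k'=\lceil\log_2(4N+1)/k\rceil$. The number of actions depends only on $k$, and

$$
\mu\ge(64k)^{-2}(4N+1)^{-2\log_2(64k)/k}.
$$

The exponent tends to zero as $k$ grows. For $k$ large enough, (3.3) gives the bound $n^{-1/3-\delta}$ for all large $n$. ■

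## 4. Regret Minimization with a Moving Price

By Lemma 3(a), P1 must compete with a different mixed action at each price. Learning these actions separately on a grid of prices gives only a cube-root rate, and the actions need not vary continuously with the price. However, the action chosen for one price nearly dominates the minorant at all nearby prices. If two such actions earn very different amounts at a stage, the minorant lies well below their average. We use this slack to pay for learning their difference.

In this section, $X\subset\mathbb R^K$, a norm $\|\cdot\|$ and a function $\psi$ are one of the following:

1. $X=\Delta(A)$, with the $\ell_1$ norm and $\psi(\pi)=\sum_a\pi(a)\ln\pi(a)$;
2. $X$ is a compact convex subset of the Euclidean unit ball, with the Euclidean norm and $\psi(\pi)=\|\pi\|^2/2$.

The second case is needed only in Section 6. A *gain vector* is a vector $u$ with dual norm $\|u\|_*\le1$. In both cases, $\psi$ varies by at most $\ln K$ on $X$, and $\langle u,(\nabla^2\psi)^{-1}u\rangle\le1$ for gain vectors.

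By the *standard algorithm* we mean exponential weights in the first case and projected gradient ascent in the second. Its total regret after any number $t$ of steps is at most $\kappa\sqrt{t\ln K}$ (Cesa-Bianchi and Lugosi, 2006; Zinkevich, 2003).

### 4.1 Learning a difference of two actions

We use continuous exponential weights (Cover, 1991; Hazan, Agarwal and Kale, 2007) with a strongly log-concave prior. The analysis needs two published facts.

- If a density on a convex set is proportional to $e^{-W_0-W_1}$, with $\nabla^2W_0$ positive definite and $W_1$ convex, then $\operatorname{Var}f\le\mathbb E\langle\nabla f,(\nabla^2W_0)^{-1}\nabla f\rangle$ (Brascamp and Lieb, 1976).
- Linear images of log-concave distributions are log-concave. A real log-concave variable $Z$ with standard deviation $\sigma>0$ has density at most $1/\sigma$, and $\Pr(|Z-\mathbb EZ|>s\sigma)\le e^{1-s}$ (Lovász and Vempala, 2007, Section 5).

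The second fact implies that

$$
\mathbb E|Z|\ge\sigma/4,\qquad \mathbb E|Z-\mathbb EZ|^k\le e\,k!\,\sigma^k. \tag{4.7}
$$

**Lemma 7** *For every $\gamma\in(0,1]$ and $n$, there is an algorithm that outputs $v_\tau\in X-X$ before seeing the gain vector $u_\tau$ and satisfies, for all $t\le n$ and $v\in X-X$,*

$$
\sum_{\tau\le t}\Big(\langle v-v_\tau,u_\tau\rangle-\gamma|\langle v,u_\tau\rangle|\Big)\le\frac{\kappa\sqrt K\ln(Kn)}\gamma.
$$

**Proof** For $(\pi,\pi')\in X\times X$, let $Z_\tau=\langle\pi-\pi',u_\tau\rangle$ and $G_\tau=Z_\tau-\gamma|Z_\tau|$. Set $\eta=\gamma\sqrt K/300$. Let $\mathbb E_\tau$ denote expectation under the density on $X\times X$ proportional to

$$
\exp\Big(-K\psi(\pi)-K\psi(\pi')+\eta\sum_{\tau'<\tau}G_{\tau'}\Big),
$$

with respect to Lebesgue measure on the affine hull. The algorithm outputs $v_\tau=\mathbb E_\tau[\pi-\pi']$.

Each $G_{\tau'}$ is concave. By the Brascamp–Lieb inequality, the standard deviation $\sigma$ of $Z_\tau$ is at most $\sqrt{2/K}$. (Restricting a positive definite Hessian to the affine hull can only decrease the dual quadratic form.) Thus $\eta\sigma\le\gamma/200$.

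Since $G_\tau$ is a 2-Lipschitz function of $Z_\tau$, (4.7) gives $\mathbb E_\tau|G_\tau-\mathbb E_\tau G_\tau|^k\le e\,k!\,(4\sigma)^k$. Consequently,

$$
\begin{aligned}
\ln\mathbb E_\tau e^{\eta G_\tau}&\le\eta\,\mathbb E_\tau G_\tau+e\sum_{k\ge2}(4\eta\sigma)^k\\
&\le\eta\langle v_\tau,u_\tau\rangle-\frac{\eta\gamma\sigma}4+45\eta^2\sigma^2\ \le\ \eta\langle v_\tau,u_\tau\rangle.
\end{aligned}
$$

The same conclusion is immediate if $\sigma=0$. Telescoping,

$$
\ln\mathbb E_1\exp\Big(\eta\sum_{\tau\le t}G_\tau\Big)\le\eta\sum_{\tau\le t}\langle v_\tau,u_\tau\rangle. \tag{4.8}
$$

Write $v=\pi_0-\pi_0'$ and consider the set $(1-\frac1n)(\pi_0,\pi_0')+\frac1n(X\times X)$. It occupies at least a fraction $n^{-2K}$ of the volume. The initial density varies by a factor of at most $K^{2K}$, so this set has initial probability at least $(Kn)^{-2K}$. On it, $G_\tau\ge\langle v,u_\tau\rangle-\gamma|\langle v,u_\tau\rangle|-8/n$. Substituting in (4.8) bounds the sum in the lemma by $8+2K\ln(Kn)/\eta$. ■

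### 4.2 Chaining the differences

The next inequality measures the slack at all scales simultaneously.

**Lemma 8** *Let $J\ge0$, $P>0$, $\alpha_j=2^j/(2^{J+1}-1)$ and $w_j=\alpha_j+\dots+\alpha_J$. If real numbers satisfy $y\le z_j+P2^{-j}$ for $j=0,\dots,J$, then*

$$
y\le z_0+\sum_{j=1}^J\Big(w_j(z_j-z_{j-1})-\frac{\alpha_j}3|z_j-z_{j-1}|\Big)+2P(J+1)2^{-J}.
$$

**Proof** Let $e_j=z_j+P2^{-j}-y\ge0$ and $S=\sum_{j=0}^J\alpha_j2^{-j}\le(J+1)2^{-J}$. We have $|z_j-z_{j-1}|\le e_j+e_{j-1}+P2^{-j}$. Since $\alpha_{j+1}=2\alpha_j$ and $\sum_j\alpha_j=1$,

$$
\sum_{j=1}^J\frac{\alpha_j}3|z_j-z_{j-1}|\le\sum_{j=0}^J\alpha_je_j+\frac{PS}3=\sum_{j=0}^J\alpha_jz_j-y+\frac{4PS}3.
$$

Finally, $\sum_j\alpha_jz_j=z_0+\sum_{j\ge1}w_j(z_j-z_{j-1})$. ■

Consider the following protocol. At step $\tau$ a *label* $x_\tau\in[0,1]$ is revealed, the algorithm chooses $p_\tau\in X$, and a gain vector $u_\tau$ is revealed. Labels and gains may depend on earlier choices.

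**Theorem 9** *For all $n$ and $P\in[1,n]$, there is an algorithm with the following property. Let $t\le n$, and let $\pi_1,\dots,\pi_t\in X$ and $y_1,\dots,y_t\in\mathbb R$ satisfy*

$$
y_\tau\le\langle\pi_{\tau'}-p_\tau,u_\tau\rangle+P|x_\tau-x_{\tau'}|\qquad\text{for all }\tau,\tau'\le t. \tag{4.9}
$$

*Then*

$$
\sum_{\tau\le t}y_\tau\le\kappa\min\{K^{1/4}\sqrt{Pn},\ P^{1/3}n^{2/3}\}\ln^2(Kn).
$$

**Proof** Suppose first that $P^{1/3}n^{2/3}$ attains the minimum. Divide $[0,1]$ into $M=\lceil(P^2n)^{1/3}\rceil$ equal intervals, and run a separate standard algorithm on the steps whose labels fall in each interval. Within an interval, apply (4.9) with $\tau'$ equal to its first step. This gives $\sum_\tau y_\tau\le\kappa\sqrt{Mn\ln K}+Pn/M$, as required.

Otherwise $K^{1/4}<(n/P)^{1/6}$, so there is an integer $0\le J\le\log_2n$ with

$$
2^J\le\sqrt{Pn}/K^{1/4}<2^{J+1}.
$$

Consider the nested partitions of $[0,1]$ into dyadic intervals of length $2^{-j}$, for $j=0,\dots,J$. The interval at level 0 runs the standard algorithm. Each interval at level $j\ge1$ runs its own copy of the algorithm of Lemma 7, with $\gamma=\alpha_j/3$.

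At step $\tau$, let $I_0,\dots,I_J$ be the intervals containing $x_\tau$. Let $v_\tau^0,\dots,v_\tau^J$ be their outputs, and put $\xi_\tau=\sum_jv^j_\tau$. This point may lie outside $X$, so we use the reduction of Cutkosky and Orabona (2018). Play a point $p_\tau\in X$ nearest to $\xi_\tau$. By separation, there is $\nu_\tau$ with $\|\nu_\tau\|_*\le1$ such that

$$
\langle\xi_\tau-\pi,\nu_\tau\rangle\ge\|\xi_\tau-p_\tau\|\qquad\text{for all }\pi\in X.
$$

Pass the gain vector $\tilde u_\tau=(u_\tau-\nu_\tau)/2$ to the algorithms of $I_0,\dots,I_J$. For every $\pi\in X$,

$$
2\langle\pi-\xi_\tau,\tilde u_\tau\rangle=\langle\pi-p_\tau,u_\tau\rangle+\langle p_\tau-\xi_\tau,u_\tau\rangle+\langle\xi_\tau-\pi,\nu_\tau\rangle\ge\langle\pi-p_\tau,u_\tau\rangle. \tag{4.10}
$$

For each visited interval $I$, let $\pi_I=\pi_{\tau'}$, where $\tau'$ is the first step with label in $I$. If $I$ has level $j\ge1$ and parent $I'$, let $v_I=w_j(\pi_I-\pi_{I'})$. This lies in $X-X$, since $0\le w_j\le1$.

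Fix $\tau$. By (4.9) and (4.10), Lemma 8 applies to $y=y_\tau/2+\langle\xi_\tau,\tilde u_\tau\rangle$ and $z_j=\langle\pi_{I_j},\tilde u_\tau\rangle$. Using $|\langle v_{I_j},\tilde u_\tau\rangle|\le|z_j-z_{j-1}|$, we obtain

$$
\frac{y_\tau}2\le\langle\pi_{I_0}-v^0_\tau,\tilde u_\tau\rangle+\sum_{j=1}^J\Big(\langle v_{I_j}-v_\tau^j,\tilde u_\tau\rangle-\frac{\alpha_j}3|\langle v_{I_j},\tilde u_\tau\rangle|\Big)+2P(J+1)2^{-J}.
$$

Sum over $\tau$ and apply the guarantee of each interval's algorithm. Level $j$ has $2^j$ intervals, and $2^j/\alpha_j<2^{J+1}$. Therefore

$$
\sum_{\tau\le t}y_\tau\le\kappa\Big(\sqrt{n\ln K}+J2^J\sqrt K\ln(Kn)+Pn(J+1)2^{-J}\Big).
$$

By the choice of $J$, this is at most $\kappa K^{1/4}\sqrt{Pn}\ln^2(Kn)$. ■

## 5. Attaining the Convex Hull at the Optimal Rate

We now combine Theorem 9 with projected gradient ascent on the price. When $d=1$, the price itself serves as the label, so what was learned at a price is reused whenever the price returns. When $d\ge2$, the price moves slowly and time serves as the label. Table 1 describes one *run* of the strategy, in which the reward has weight $\beta$.

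> **Input:** a horizon $n\ge2$ and a weight $\beta\in(0,1]$.
>
> 1. If $d=1$, set $P=2$ and $\eta=n^{-1/2}$. Otherwise, set $P=1/\rho_d(K,n)$ and $\eta=P/(2n)$.
> 2. Set $\lambda_1=0$ and start the algorithm of Theorem 9 on $X=\Delta(A)$.
> 3. For $t=1,\dots,n$:
>
>    (a) Give the algorithm the label $x_t=(1+\lambda_t)/2$ if $d=1$, and $x_t=t/n$ otherwise. Play its output $p_t$.
>
>    (b) Give it the gain vector $u_t(a)=\frac12\big(\beta R(a,b_t)-\langle\lambda_t,C(a,b_t)\rangle\big)$.
>
>    (c) Choose $c_t^*\in\arg\max_{c\in T_1}\langle\lambda_t,c\rangle$. Let $\lambda_{t+1}$ be the projection of $\lambda_t+\eta(C(p_t,b_t)-c_t^*)$ onto the Euclidean unit ball.

Table 1: One run of the universal strategy.

**Proposition 10** *Let Assumption 1 hold. There is an absolute constant $\kappa_0$ such that $E_n=\kappa_0\,n\rho_d(K,n)\ln^2(Kn)$ is at least 1 and, at every stage $t\le n$ of a run,*

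$$
\beta t\,(r^c(\hat q_t)-\hat r_t)+t\operatorname{dist}(\hat c_t,T)\le E_n. \tag{5.11}
$$

**Proof** Let $L_\lambda(p,b)=\beta R(p,b)-\langle\lambda,C(p,b)\rangle+h(\lambda)$, which is 2-Lipschitz in $\lambda$. We have

$$
\|\lambda_\tau-\lambda_{\tau'}\|_2\le P|x_\tau-x_{\tau'}|.
$$

For $d=1$ this holds by the definition of the labels. For $d\ge2$ it holds because the price moves by at most $2\eta=P/n$ per stage.

Fix a minorant $\ell$. Let $\pi_\tau$ be given by Lemma 3(a) at the price $\lambda_\tau$, and put $2y_\tau=\beta\ell(b_\tau)-L_{\lambda_\tau}(p_\tau,b_\tau)$. Then

$$
2y_\tau\le L_{\lambda_{\tau'}}(\pi_{\tau'},b_\tau)-L_{\lambda_\tau}(p_\tau,b_\tau)\le2\langle\pi_{\tau'}-p_\tau,u_\tau\rangle+2\|\lambda_\tau-\lambda_{\tau'}\|_2, \tag{5.12}
$$

so (4.9) holds.

We next evaluate the minimum in Theorem 9. For $d=1$ it is at most $2n\rho_1(K,n)$. For $d\ge2$ we have $P=\max\{(n/\sqrt K)^{1/3},n^{1/4}\}\in[1,\sqrt n]$. If $P$ equals the first of these, then $K^{1/4}\sqrt{Pn}=n/P$. If it equals the second, then $P^{1/3}n^{2/3}=n/P$. In all cases,

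$$
\beta\sum_{\tau\le t}\big(\ell(b_\tau)-R(p_\tau,b_\tau)\big)+\sum_{\tau\le t}\big(\langle\lambda_\tau,C(p_\tau,b_\tau)\rangle-h(\lambda_\tau)\big)\le\kappa\,n\rho_d(K,n)\ln^2(Kn). \tag{5.13}
$$

Step 3(c) is projected gradient ascent on the concave functions $\lambda\mapsto\langle\lambda,C(p_\tau,b_\tau)\rangle-h(\lambda)$, with supergradients of norm at most 2. Its regret is at most $1/(2\eta)+2\eta n\le3n\rho_d(K,n)$ (Zinkevich, 2003). Also,

$$
\max_{\|\lambda\|_2\le1}\big(\langle\lambda,\hat c_t\rangle-h(\lambda)\big)=\operatorname{dist}(\hat c_t,T_1)\ge\operatorname{dist}(\hat c_t,T).
$$

The second sum in (5.13) is therefore at least $t\operatorname{dist}(\hat c_t,T)-3n\rho_d(K,n)$. Taking the supremum over $\ell$ and using (2.2) completes the proof. ■

Inequality (5.11) does not yet bound the violation, because the regret can be negative. A large violation, however, certifies a surplus of reward, and the surplus pays for a new run with a smaller weight. This removes the need for a Slater condition, much as the exponential potential of Sinha and Vaze (2024) does for their benchmark.

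**Proof of Theorem 2(i)** For a block $S$ of consecutive stages, with averages $\hat q_S,\hat r_S,\hat c_S$, let

$$
\operatorname{Reg}(S)=|S|\,(r^c(\hat q_S)-\hat r_S),\qquad \operatorname{Vio}(S)=|S|\operatorname{dist}(\hat c_S,T).
$$

Both are subadditive over disjoint blocks, because $r^c$ and $\operatorname{dist}(\cdot,T)$ are convex. Moreover, $\operatorname{Reg}(S)\ge-|S|$, and a single stage has $\operatorname{Vio}\le2$.

First let the horizon $n\ge2$ be known. Perform runs $k=0,1,\dots$, each started afresh with horizon $n$ and weight $\beta=2^{-k}$. End a run as soon as its own violation reaches $3E_n$.

By (5.11), a completed run $k$ has $\operatorname{Reg}\le-2^{k+1}E_n$. This forces $2^{k+1}\le n$, so there are at most $1+\log_2n$ runs. Each has violation at most $3E_n+2$ throughout. The total violation is thus at most $5E_n(1+\log_2n)$ at every stage.

Again by (5.11), any initial part of run $k$ has $\operatorname{Reg}\le2^kE_n$. At any stage of run $k$, the total regret is at most

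$$
2^kE_n-\sum_{i<k}2^{i+1}E_n=(2-2^k)E_n\le E_n.
$$

To dispense with the horizon, apply this strategy on successive epochs of lengths $2,4,8,\dots$, and add the bounds by subadditivity. The quantity $n\rho_d(K,n)$ grows by a factor between $\sqrt2$ and 2 when $n$ doubles, and an epoch begun by stage $n$ has length at most $2n$. Both totals at stage $n$ are therefore at most $\kappa\,n\rho_d(K,n)\ln^3(Kn)$. The strategy uses only $A$, $T$ and the observed columns. ■

**Remark 11** *The same strategy attains the full reward $r^*(q)$ when the $b_t$ are IID with an unknown law $q$. Let $p^*$ attain $r^*(q)$, and apply Theorem 9 with $\pi_\tau=p^*$ and $y_\tau=\langle p^*-p_\tau,u_\tau\rangle$. We have $L_\lambda(p^*,q)\ge\beta r^*(q)$ for every $\lambda$. Apply Azuma's inequality to all blocks of an epoch of length $n$. If $\kappa_0$ is large enough, then with probability at least $1-1/n$, every run in the epoch satisfies (5.11) with $r^*(q)$ in place of $r^c(\hat q_t)$. The restart argument gives $\mathbb E\hat r_n\ge r^*(q)-\kappa\rho_d(K,n)\ln^2(Kn)$.*

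## 6. Convex Rewards and Penalties

The upper bound extends to online convex optimization with long-term constraints. Let P1 choose points in a compact convex subset $X$ of the Euclidean unit ball of $\mathbb R^K$, and let $T=\{c\le0\}$.

Each action $b$ now specifies a concave reward $R(\cdot,b):X\to[0,1]$ and a penalty $C(\cdot,b)$ with convex components and values in the unit ball. Assume that these functions are differentiable, and that the gradients of $R(\cdot,b)$ and of $\langle\lambda,C(\cdot,b)\rangle$, for $\|\lambda\|_2\le1$, have norm at most 1. Define $r^*$, $r^c$ and Assumption 1 with $X$ in place of $\Delta(A)$.

**Corollary 12** *The bound of Theorem 2(i) holds in this model. The strategy needs only the penalty and the gradients at the points played.*

**Proof** Use the Euclidean case of Theorem 9. In Table 1, project the prices onto the nonnegative part of the unit ball, where $h=0$, and take $c_t^*=0$ and $u_t=\frac12\nabla_pL_{\lambda_t}(p_t,b_t)$.

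For $\lambda\ge0$, the function $L_\lambda(\cdot,b)$ is concave. Lemma 3(a) therefore holds at these prices, by the minimax theorem for functions that are concave in $p$ and linear in $q$. Concavity also gives

$$
L_{\lambda_t}(\pi,b_t)-L_{\lambda_t}(p_t,b_t)\le2\langle\pi-p_t,u_t\rangle,
$$

which is all that (5.12) requires. Finally, $\operatorname{dist}(c,T)$ is the maximum of $\langle\lambda,c\rangle$ over the allowed prices. The rest of Section 5 is unchanged. ■

With one constraint, the total regret and violation are thus $\tilde O(K^{1/4}\sqrt n)$. The benchmark is at least the reward of the best point that is feasible at every stage, and can exceed it by an amount linear in $n$.

## 7. Algorithms

For matrix games, the projection in Theorem 9 is explicit. The coordinates of $\xi_\tau$ sum to 1, and we may take $p_\tau=\xi_\tau^+/\|\xi_\tau^+\|_1$. The separating vector has $\nu_\tau(a)=1$ where $\xi_\tau(a)\ge0$, and $\nu_\tau(a)=-1$ elsewhere.

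Apart from elementary operations, a stage requires one linear maximization over $T_1$ and $O(\ln n)$ outputs of the algorithm of Lemma 7. Each output is obtained from the mean of an explicit log-concave density on a product of two simplices. Log-concave sampling (Lovász and Vempala, 2007) estimates it within $1/n$, with failure probability $\delta$, in time polynomial in $K$, $n$ and $\ln(1/\delta)$. These errors add at most 1 to the bound of Lemma 7, which holds for every input sequence.

Given linear optimization over $T_1$, the strategy therefore has a randomized polynomial time implementation that satisfies the bound of Theorem 2(i) with high probability. Its running time does not depend on $|B|$. It never evaluates $r^c$ and never forecasts P2's action.

## 8. Conclusions

We have determined, up to logarithmic factors, how fast the convex hull of the reward-in-hindsight can be attained uniformly over Nature's action set. Both rates considered by Mannor et al. (2009) occur. When P1 has few actions, the exponent is $1/2$ for one constraint and $1/3$ for several. When she has many, the exponents fall to $1/3$ and $1/4$. Knowing the game in advance does not improve these worst-case rates, and neither does a strictly feasible action.

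Some questions remain. First, the logarithmic factors in the upper and lower bounds do not match. Second, for $d\ge2$ and a fixed small $K$, we do not know the exact exponent; Theorem 2 shows only that it tends to $1/3$ as $K$ grows. Third, the games in our lower bounds grow with the horizon, and the optimal joint dependence on $|A|$ and $|B|$ is not determined here. Finally, our strategy for matrix games observes the whole column at each stage, and our upper bounds do not cover bandit feedback.
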